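\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multiplayer Information Asymmetric Bandits\\ with Arbitrary Reward Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much $M$ bandit players lose, compared with one player who controls the joint action, when they see neither each other's actions nor each other's rewards. Let $K$ be the covering number of the joint action space. We show that \emph{every} single-player algorithm that finds a near-optimal arm in $n$ pulls can be turned into a multiplayer algorithm that does so in $\Ot(n\log K)$ rounds, whatever structure the rewards have. For Lipschitz rewards on $[0,1]^{Md}$ the overhead is $\Ot(Md)$, and we give a two-player class in which an overhead of $\widetilde\Omega(\sqrt d)$ is unavoidable. For cumulative regret, we show that every single-player rate $T^\alpha$ with $\alpha\ge1/2$ carries over in any convex, shift-invariant class. The main tool replaces many weakly biased samples by a few strongly biased ones. It also proves a conjecture of Ben-David and Blais on composition in randomized query complexity.
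\end{abstract}

\section{Introduction}

In a stochastic bandit problem, an agent repeatedly pulls an arm and receives a noisy reward whose mean depends on that arm. When there are too many arms to try them all, learning has to rely on structure. The means may be Lipschitz, smooth, concave, sparse or of low rank, and each assumption has its own single-player algorithms.

In the multiplayer information asymmetric setting \cite{cjj,cl}, an arm is a joint action to which each of $M$ players contributes one component. The players plan together beforehand but cannot communicate afterwards. They may be unable to see each other's actions (Problem A), they may receive independent private rewards (Problem B), or both (Problem C). Chang and Karthik \cite{ck} studied these problems for Lipschitz rewards on $[0,1]^{Md}$. They state the single-player regret exponent $\frac{Md+1}{Md+2}$ for Problems A and B, and the exponent $\frac{2Md+1}{2Md+2}$ for Problem C.

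The question behind this line of work is how much information asymmetry costs. It has been approached one reward model at a time, by redesigning a particular single-player algorithm. In Problem C the obstacle is adaptivity. An adaptive algorithm chooses arms from past rewards, so players with different rewards soon disagree about which arm is being pulled.

\paragraph{Our contribution}
We bound the cost without fixing a reward model. Write $K$ for the covering number of the joint action space. In the setting of \cite{ck}, $\log K=\Ot(Md)$.
\begin{itemize}
\item Our main result (Theorem \ref{thm:main}) turns any single-player algorithm that finds an $\varepsilon$-optimal arm in $n$ pulls into a Problem C strategy that finds an $(\varepsilon+n^{-1/2})$-optimal arm in $\Ot(n\log K)$ rounds. The algorithm and the reward class are arbitrary.
\item For convex, shift-invariant classes, single-player regret $\Ot(T^\alpha)$ with $\alpha\ge\frac12$ gives regret $\Ot(T^\alpha\sqrt{\log K})$ in Problem C (Theorem \ref{thm:regret}).
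\item In Theorem \ref{thm:main}, a factor $\widetilde\Omega(\sqrt{\log K})$ is necessary, even for two players with $1$-Lipschitz rewards (Theorem \ref{thm:lower}).
\end{itemize}
The main result rests on a simulation theorem for noisy queries (Theorem \ref{thm:sim}). That theorem also yields Conjecture 2 of Ben-David and Blais \cite{bb} (Corollary \ref{cor:comp}), of which we know no earlier proof. Our strategies use shared randomness, and we do not claim that they are computationally efficient.

\subsection{Related Works}

\paragraph{Lipschitz and structured bandits}
Uniform and adaptive discretization were analyzed in \cite{k04,ksu}. Faster rates hold for smooth \cite{lws} and concave \cite{afhkr} rewards. General classes are studied through the information ratio \cite{rvr} and the decision-estimation coefficient \cite{fkqr}, and the role of convexity is developed in \cite{frss}. The single-player part of our proof of Theorem \ref{thm:regret} follows these ideas and the minimax argument of \cite{bdkp}.

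\paragraph{Multiplayer works}
Parada, Zhao and Chang \cite{pzc} treat an unknown Lipschitz constant. For twice differentiable rewards they state the exponent $\frac{Md+1}{Md+2}$ in all three problems. Like them, we allow shared randomness and round estimates to a randomly shifted grid, a device also used in replicable learning \cite{ilps}. Xu, Nguyen and Chang \cite{xnc} study identification with finitely many unstructured arms. In Problem C they explore uniformly, and they ask whether a non-uniform schedule can do better. Theorem \ref{thm:main} answers this for the best arm. Lower bounds under information asymmetry are posed as open directions in \cite{xbc,wsc}. Signalling through rewards is well established in collision models \cite{bp,gan}, where the players know in advance how to affect each other's feedback. Here they have to discover a way to do so.

\paragraph{Query complexity and other tools}
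The noisy query model of Section \ref{sec:sim} is that of Ben-David and Blais \cite{bb}, who proved that noisy queries do not help \emph{non-adaptive} algorithms for Boolean functions. Postponing a query until two possible executions conflict is an idea of Gavinsky, Lee, Santha and Sanyal \cite{glss}. Counting such conflicts by Pinsker's inequality recalls protocol compression \cite{bbcr}. Our hard instance adapts the approximate index construction of \cite{glss,bb}. We also borrow consensus by common random thresholds \cite{rabin,pb}, randomized multilevel estimation \cite{giles,rg}, and the logarithmic score of portfolio theory \cite{bc}.

\section{Preliminary}

There are $M\ge2$ players. Player $i$ has an action set $\mathcal A_i$, and a joint arm is an element $\ba$ of $\mathcal A=\prod_i\mathcal A_i$, with components $\ba[i]$. An \emph{environment} gives each joint arm a $1$-subgaussian reward distribution with mean $\mu_{\ba}\in[0,1]$. The mean function $\mu$ lies in a known class $\F$. We write $\mu^*=\sup_{\ba}\mu_{\ba}$ and $\Delta_{\ba}=\mu^*-\mu_{\ba}$. The regret is
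\[
R_T=\E\sum_{t=1}^T\Delta_{\ba_t}.
\]
Before play, the players may agree on a strategy and on a random seed.

\paragraph{Problem A} All players receive the same reward, and each sees only its own action.

\paragraph{Problem B} The joint arm is visible, and each player sees only its own independent reward.

\paragraph{Problem C} Each player sees only its own action and its own independent reward.

\medskip
In Problem A the players can run identical copies of any single-player algorithm. A strategy for Problem C is also a strategy for Problem B. We therefore work in Problem C.

\begin{definition}\label{def:net}
An $\eta$-net is a finite set $\Net\subseteq\mathcal A$, with a rounding map $\ba\mapsto\bar\ba\in\Net$, such that $|\mu_{\ba}-\mu_{\bar\ba}|\le\eta$ for all $\ba\in\mathcal A$ and $\mu\in\F$. We write $K=|\Net|$ and assume $K\ge2$.
\end{definition}

A finite action space is its own net. If $\mathcal A=[0,1]^{Md}$ and all members of $\F$ are $L$-Lipschitz in the sup norm, a grid gives
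\begin{equation}\label{eq:grid}
\log K\le Md\log(2+L/\eta).
\end{equation}
Logarithms are natural, and a \emph{sign} is a $\{\pm1\}$-valued random variable. The notation $\Ot$ hides a fixed power of the logarithms of $M$, the horizon, $\log K$ and the inverse failure probability, and of $2+L$ when we use \eqref{eq:grid}. Standard inequalities are collected in Appendix \ref{app:lemmas}.

\section{Agreement without Communication}\label{sec:agree}

In this section we build three subroutines that give all players the same output. Each lasts a predetermined number of rounds. In each, a player needs to know \emph{only its own component} of the joint arms involved. Throughout, $\ell\ge\log(2M)$ is an integer confidence parameter.

\subsection{Voting through the rewards}

Two joint arms with different means can serve as a channel. If some players pull one and some the other, the resulting arm has an arbitrary mean. The players nevertheless all observe that mean, so they can all compare it with a common random threshold.

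\begin{algorithm}[ht]
\caption{\texttt{Vote}$(\bb',\bb,\tau)$}
\textbf{Input:} $\tau\in(0,1]$ and one private bit per player. Let $m=\lceil C_0\ell/\tau^2\rceil$ for a large absolute constant $C_0$.

Pull $\bb$ for $m$ rounds. Player $i$ computes its empirical mean $\widehat\mu^i_{\bb}$.

\For{$\ell$ blocks of $m$ rounds}{
Let $S^i_t$ be the sum of player $i$'s first $t$ rewards in the block, minus $t\widehat\mu^i_{\bb}$.

A player with bit $0$ pulls $\bb[i]$. A player with bit $1$ pulls $\bb'[i]$ until $|S_t^i|>0.6m\tau$, and $\bb[i]$ for the rest of the block.

Draw a shared $U$ uniformly from $[0.1m\tau,0.5m\tau]$. Player $i$ sets its bit to $1$ if $\max_t|S^i_t|>U$, and to $0$ otherwise.
}
\end{algorithm}

\begin{lemma}\label{lem:vote}
Suppose that all input bits are $0$ or that $|\mu_{\bb'}-\mu_{\bb}|\ge\tau$. With probability $1-O(e^{-\ell})$, all players end with the same bit, this bit is one of the inputs, and the average gap of the arms pulled is at most $2(\Delta_{\bb'}+\Delta_{\bb})$.
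\end{lemma}

\begin{proof}
By Lemma \ref{lem:azuma}, with probability $1-O(e^{-\ell})$ every partial sum of every player's noise in every block, including the initial one, is at most $0.01m\tau$ in absolute value. We work on this event. Within a block let $S_t=\sum_{s\le t}(\mu_{\ba_s}-\mu_{\bb})$. Then $|S_t^i-S_t|\le0.02m\tau$ for all $i$ and $t$.

Unanimity is preserved. If all bits are $0$, then $S_t=0$ and all bits stay $0$. If all bits are $1$, we must therefore be in the case $|\mu_{\bb'}-\mu_{\bb}|\ge\tau$. Some player then reaches $|S_t^i|>0.6m\tau$, since otherwise $\bb'$ is pulled throughout and $|S_m|\ge m\tau$. Every player's maximum thus exceeds $0.56m\tau$, and all bits stay $1$.

Unanimity is also reached. A block ends unanimously unless $U$ is within $0.02m\tau$ of $\max_t|S_t|$. Since $U$ is drawn after the block, this has conditional probability at most $0.1$. It happens in all blocks with probability at most $10^{-\ell}$.

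The gaps in a block sum to $m\Delta_{\bb}-S_m$. If all inputs are $0$, then $S_m=0$. Otherwise, note that once $|S_t|>0.62m\tau$ everyone pulls $\bb$. Hence $|S_m|\le0.62m\tau+1\le m\tau\le m(\Delta_{\bb'}+\Delta_{\bb})$.
\end{proof}

The players can now agree on a difference of two means even if they know no channel.

\begin{lemma}\label{lem:agree}
For any $\ba,\bb$ and $\tau\in(0,1]$ there is a subroutine \emph{\texttt{Agree}}$(\ba,\bb,\tau)$ of $O(\ell^2/\tau^2)$ rounds with the following property. With probability $1-O(e^{-\ell})$, all players output the same multiple of $\tau$, it is within $\tau$ of $\mu_{\ba}-\mu_{\bb}$, and the average gap of the arms pulled is at most $2(\Delta_{\ba}+\Delta_{\bb})$.
\end{lemma}

\begin{proof}
Pull each arm $O(\ell/\tau^2)$ times, so that with the required probability every player has an estimate within $0.1$ of $(\mu_{\ba}-\mu_{\bb})/\tau$. Each player rounds its estimate to the nearest integer. The players run \texttt{Vote}$(\ba,\bb,0.4\tau)$ on the parities of these integers. Lemma \ref{lem:vote} applies, because an odd integer can occur only if $|\mu_{\ba}-\mu_{\bb}|\ge0.4\tau$.

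A player whose parity wins keeps its integer. Any other player takes its second nearest integer. If all the integers were equal, they are all kept. Otherwise the estimates lie in an interval of length $0.2$ containing some $j+\frac12$, and the winning parity selects the same member of $\{j,j+1\}$ for everyone. In both cases, $\tau$ times the selected integer is within $0.6\tau$ of $\mu_{\ba}-\mu_{\bb}$.
\end{proof}

\subsection{A common coin}

A channel of strength $\delta$ lets the players toss a common coin whose bias magnifies a mean by a factor of order $1/\delta$.

\begin{lemma}\label{lem:coin}
Let $e^{-\ell}\le\delta\le\frac14$ and $c\in[0,1]$ be known to all players, and let $|\mu_{\bb'}-\mu_{\bb}|\ge\delta$. There is a subroutine \emph{\texttt{Coin}}$(\ba)$ of $O(\ell^2/\delta^2)$ rounds that gives all players the same sign with probability $1-O(e^{-\ell})$. The mean $h_{\ba}$ of the first player's sign satisfies
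\[
|c+8\delta h_{\ba}-\mu_{\ba}|=O(e^{-\ell})\qquad\text{whenever }|\mu_{\ba}-c|\le7\delta.
\]
\end{lemma}

\begin{proof}
Let $B=3+\sqrt{12\ell}$ and let $m$ be the least odd integer above $4\ell B^2/\delta^2$. Draw a shared $U$ uniformly from $[c-8\delta,c+8\delta]$, and pull $\ba$ for $m$ rounds. Each player independently turns each of its rewards $X$ into a sign whose conditional mean is $(X-U)/B$, clipped to $[-1,1]$. It then takes the majority of its signs. The players multiply their majorities by a shared fair sign, run \texttt{Vote}$(\bb',\bb,\delta)$ on the products, and multiply the outcome by the shared sign again.

Condition on $u=\mu_{\ba}-U$, and note that $|u|\le3$. Clipping changes the mean of each of the $Mm$ signs by $O(e^{-6\ell})$. Up to total variation $O(e^{-\ell})$, we may therefore treat them as independent signs of mean exactly $u/B$. The mean of the first player's output is then a function $G(u)$.

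The shared sign makes $G$ odd. For $u\ge\delta$, all majorities are $+1$ with probability $1-O(e^{-\ell})$, so $G(u)=1-O(e^{-\ell})$ by Lemma \ref{lem:vote}. For $y=\mu_{\ba}-c\in[0,7\delta]$ we get
\[
\frac1{16\delta}\int_{y-8\delta}^{y+8\delta}G(u)\,du=\frac1{16\delta}\int_{8\delta-y}^{8\delta+y}G(u)\,du=\frac{y}{8\delta}+O(e^{-\ell}).
\]
The case $y<0$ is symmetric.
\end{proof}

\section{Weak Samples to Strong Samples}\label{sec:sim}

Suppose that the means under consideration differ by only about $\delta$. In $n$ rounds a single player collects $n$ samples of bias about $\delta$, and may adapt after each one. In the same time the team can toss only about $n\delta^2$ common coins, each of bias up to a constant. In this section we show that these resources are equivalent up to a logarithm.

Let $h\in[-1,1]^K$ be unknown. For $\gamma\in(0,1]$, a \emph{$\gamma$-query} to $j\in[K]$ returns a fresh sign with mean $\gamma h_j$.

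\begin{definition}
A \emph{weak algorithm} is a binary decision tree. Each internal node makes a $\gamma$-query, with its own $j$ and $\gamma$. Each leaf returns an answer $o\in[K]$ and a probability vector $p$ on $[K]$. The cost of the algorithm is the expected sum of $\gamma^2$ over the queries it makes. A \emph{strong algorithm} is randomized, makes only $1$-queries, and returns an answer in $[K]$ and a vector $\widehat p\in[0,\infty)^K$.
\end{definition}

In our application $p$ records the arms that a single player visited. It contains too much information to be reproduced exactly. Part (c) below says that we can still cover any rare set of arms that it covers.

\begin{theorem}\label{thm:sim}
Let $\Lambda=\log(7nK)$. For every weak algorithm of depth at most $n$ there is a strong algorithm such that, for every $h$:
\begin{enumerate}
\item[(a)] its expected number of queries is at most $400\Lambda\cdot\mathrm{cost}+1$;
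\item[(b)] its answer has exactly the same distribution as $o$;
\item[(c)] $\E\|\widehat p\|_1\le e$, and $\E\log(1+\ip{w}{\widehat p})\ge\E\log(1+\ip wp)$ for all $w\in[0,\infty)^K$.
\end{enumerate}
\end{theorem}

We remove the weak queries from the bottom of the tree upwards. Each is replaced by a $1$-query made with small probability, depending on how strongly the weak reply affects the rest of the strong algorithm's transcript. A short transcript has little entropy, so it cannot be strongly affected by many replies. This in turn keeps the transcript short.

\begin{proof}
\textbf{Step 1: the induction.}
A strong algorithm proceeds by \emph{moves}. A move either stops with an answer or queries an index. Each query also carries one of $3n$ tags, three for each depth of the tree. Tags do not affect replies. The \emph{transcript} is the list of moves and replies. In the algorithms we build, the move probabilities and the final vector are functions of the transcript alone.

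An entry of the transcript has at most $7nK$ possible values. If $N$ is the expected number of queries and $H$ is the entropy of the transcript, the chain rule gives
\begin{equation}\label{eq:entropy}
H\le\Lambda(N+1).
\end{equation}

Let $r=1+1/\Lambda$. For each node $v$ we build a strong algorithm $S_v$ that uses only tags belonging to the depth of $v$ or to greater depths. Relative to the subtree at $v$, and for every $h$, it will satisfy (b), the second inequality of (c), and
\begin{equation}\label{eq:invariant}
N_v\le200\Lambda\cdot\mathrm{cost}_v+\frac{H_v}{2\Lambda},\qquad \E\|\widehat p\|_r^r\le1.
\end{equation}
At the root, \eqref{eq:entropy} and \eqref{eq:invariant} give (a). The bound $\|\widehat p\|_1\le K^{1-1/r}\|\widehat p\|_r\le e\|\widehat p\|_r$ gives the first inequality of (c).

At a leaf, $S_v$ stops and returns $(o,p)$. Now let $v$ make a $\gamma$-query to $j$, and let $S^+$ and $S^-$ be the algorithms built for its children. In the \emph{reference experiment} we draw a sign $Y$ of mean $\gamma h_j$ and run $S^Y$. This gives a transcript $\omega$ and a vector $p^Y(\omega)$. We build $S_v$ so that its transcript is some $\omega$ with at most one extra query inserted, tagged with the depth of $v$, and so that:
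\begin{enumerate}
\item[(i)] $\omega$ has the same distribution as in the reference experiment;
\item[(ii)] the extra query is made with probability at most $200\Lambda\gamma^2+I(Y;\omega)/(2\Lambda)$;
\item[(iii)] $\E\|\widehat p\|_r^r$ is no larger, and $\E\log(1+\ip w{\widehat p})$ is no smaller, than in the reference experiment.
\end{enumerate}
These properties complete the induction. Indeed, the new transcript determines $\omega$, so $H_v\ge H(\omega\mid Y)+I(Y;\omega)$. Adding (ii) to the average over $Y$ of the children's bounds gives the first part of \eqref{eq:invariant}.

Put $q=100\Lambda\gamma^2$. If $q>\frac12$, we always query $j$, choosing among the three tags with probabilities $\gamma,\frac{1-\gamma}2,\frac{1-\gamma}2$. According to the tag, we let $Y$ be the reply, $+1$ or $-1$, and we run $S^Y$. Then (i)--(iii) hold. From now on $q\le\frac12$, and hence $\gamma\le0.1$.

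\medskip\noindent\textbf{Step 2: postponing the query.}
For a partial transcript $\omega$, let $\pi^\pm(\omega)$ be the product of the probabilities with which $S^\pm$ chooses the moves in $\omega$. This product does not depend on $h$. Let $\chi_h(\omega)$ be the product of the probabilities of the replies in $\omega$. Then $S^\pm$ reaches $\omega$ with probability $\pi^\pm(\omega)\chi_h(\omega)$. When a move is due, $\pi^\pm(\omega)=\sum_\alpha\pi^\pm(\omega\alpha)$, where $\alpha$ ranges over moves. Appending a reply leaves $\pi^\pm$ unchanged.

Set $\bar\pi=(\pi^++\pi^-)/2$ and $\dot\pi=(\pi^+-\pi^-)/2$. For $z=\pm1$ define
\[
\lambda_0=(1-q)\bar\pi-\gamma|\dot\pi|,\qquad
\lambda_z=\gamma(|\dot\pi|+z\dot\pi),\qquad
\kappa(\omega)=\gamma\Big(\sum_\alpha|\dot\pi(\omega\alpha)|-|\dot\pi(\omega)|\Big).
\]
These are nonnegative, by $|\dot\pi|\le\bar\pi$ and the triangle inequality. They satisfy
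\begin{equation}\label{eq:flow}
\lambda_0(\omega)-\kappa(\omega)=\sum_\alpha\lambda_0(\omega\alpha),\qquad
\lambda_z(\omega)+\kappa(\omega)=\sum_\alpha\lambda_z(\omega\alpha).
\end{equation}
The algorithm $S_v$ runs as follows.
\begin{itemize}
\item With probability $q$ it makes an \emph{early} query to $j$ at once. It then chooses each move $\alpha$ with probability proportional to $\bar\pi(\omega\alpha)$.
\item Otherwise it starts in state $0$. Before each move in state $0$, with probability $\kappa(\omega)/\lambda_0(\omega)$ it makes a \emph{late} query to $j$ and permanently changes its state to the reply $z$. In state $s\in\{0,\pm1\}$ it chooses the move $\alpha$ with probability proportional to $\lambda_s(\omega\alpha)$.
\end{itemize}
Early and late queries carry different tags. At the empty transcript $\lambda_0=1-q$ and $\lambda_z=0$. By \eqref{eq:flow} and induction on the length of $\omega$, the probabilities of arriving at $\omega$ after an early query, in state $0$, and in state $z$ are respectively
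\[
q\bar\pi\chi_h,\qquad\lambda_0\chi_h,\qquad\tfrac12(1+zh_j)\lambda_z\chi_h.
\]
Their sum, including both values of $z$, is $(\bar\pi+\gamma h_j\dot\pi)\chi_h$. This proves (i).

Let $V$ be the total variation distance between the transcripts of $S^+$ and $S^-$ under $h$. Over complete transcripts, $\sum\dot\pi\chi_h=0$ and $\sum|\dot\pi|\chi_h=V$. A late query therefore has probability $\gamma V$. Lemma \ref{lem:info}(b) gives $I(Y;\omega)\ge\frac12(1-\gamma^2)V^2\ge V^2/4$. So the extra query has probability
\[
q+\gamma V\le q+2\Lambda\gamma^2+\frac{V^2}{8\Lambda}\le102\Lambda\gamma^2+\frac{I(Y;\omega)}{2\Lambda},
\]
which proves (ii).

\medskip\noindent\textbf{Step 3: the final vector.}
Fix a complete transcript $\omega$ with $\bar\pi(\omega)>0$. All expectations in this step are conditional on $\omega$. Let $\E_0$ refer to the distribution that gives $Y=\pm1$ probability $\pi^\pm(\omega)/(2\bar\pi(\omega))$. The algorithm knows this distribution. The true conditional distribution of $Y$ has density $(1+\gamma h_jY)/Z$ with respect to it, where $Z=1+\gamma h_j\E_0Y\in[0.9,1.1]$. In particular the density is at least $\frac12$.

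Let $\zeta$ be the reply to the early query, with $\zeta=0$ if there was none. By Step 2, $\E\zeta=qh_j/Z$ and $\E\zeta^2=q/Z$.

Fix a coordinate $i$ and put $\bar p_i=\E_0\,p_i^Y$. If $\bar p_i=0$, return $\widehat p_i=0$ and ignore this coordinate below. Otherwise put
\[
U=p^Y_i/\bar p_i-1,\qquad g=\E_0[YU],\qquad u=\E U=\gamma h_jg/Z.
\]
Note that $|g|\le\E_0|U|\le2$, and that $g$ does not depend on $h$. The algorithm returns $\widehat p_i=\bar p_ie^{X_i}$, where
\[
X_i=\begin{cases}\gamma g\zeta/q&\text{if }\gamma|g|\le q/2,\\ 2\gamma|g|&\text{otherwise.}\end{cases}
\]
Let $s=\gamma^2g^2/q=g^2/(100\Lambda)$. In both cases
\begin{equation}\label{eq:moments}
|X_i|\le\tfrac12,\qquad u\le\E X_i\le u+8s,\qquad\E X_i^2\le2s.
\end{equation}
In the first case this holds because $\E X_i=u$ and $\E X_i^2=s/Z$. In the second it holds because $0\le X_i-u\le4\gamma|g|\le8s$ and $X_i^2=4qs$.

Since $r\le2$ and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
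\[
\E e^{rX_i}\le1+ru+24s\le1+ru+\frac{g^2}{4\Lambda}.
\]
For the reference experiment, we use in turn the inequality $(1+U)^r-1-rU\ge0$ with the density bound, the inequality $y^r\ge y+(r-1)y\log y$, and Pinsker's inequality:
\[
\E(1+U)^r-1-ru\ge\tfrac12\big(\E_0(1+U)^r-1\big)\ge\frac{\E_0[(1+U)\log(1+U)]}{2\Lambda}\ge\frac{(\E_0|U|)^2}{4\Lambda}\ge\frac{g^2}{4\Lambda}.
\]
Hence $\E\,\widehat p_i^{\,r}\le\E(p_i^Y)^r$ for each $i$.

Finally, \eqref{eq:moments} gives $\bar p_ie^{\E X_i}\ge\bar p_i(1+u)=\E p_i^Y$. The function $\log(1+\sum_iw_i\bar p_ie^{X_i})$ is convex in $X$, while $\log(1+\ip wp)$ is concave in $p$. Applying Jensen's inequality to each,
\[
\E\log(1+\ip w{\widehat p})\ge\log\Big(1+\sum_iw_i\bar p_ie^{\E X_i}\Big)\ge\log(1+\ip w{\E p^Y})\ge\E\log(1+\ip w{p^Y}).
\]
Averaging over $\omega$ proves (iii).
\end{proof}

We record a consequence outside bandits. Let $\mathrm R(f)$ be the bounded-error randomized query complexity of a partial Boolean function $f$ on $N\ge2$ bits. Let $\mathrm{noisyR}(f)$ be the least worst-case expected cost of computing $f$ with bounded error from $\gamma$-queries, each costing $\gamma^2$. We use three results of \cite{bb} (Theorems 3 and 4, and Section 1.3.4). First, $\mathrm R(f\circ g)=\Omega(\mathrm{noisyR}(f)\mathrm R(g))$. Second, $\mathrm{noisyR}(f)=\Omega(1)$ for nonconstant $f$. Third, restricting to $\gamma\in\{1,N^{-1/2}\}$ changes $\mathrm{noisyR}(f)$ by at most a constant factor.

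\begin{corollary}\label{cor:comp}
For all partial Boolean functions $f$ and $g$, where $f$ has $N$ input bits,
\[
\mathrm R(f\circ g)=\Omega\big(\mathrm R(f)\,\mathrm R(g)/\log N\big).
\]
\end{corollary}

\begin{proof}
We may assume that $f$ is nonconstant. Take a noisy algorithm with error $0.1$, biases in $\{1,N^{-1/2}\}$ and cost $O(\mathrm{noisyR}(f))=O(N)$. Stopping it after $O(N^2)$ queries adds at most $0.1$ to its error. Apply Theorem \ref{thm:sim} for each value of its random seed. For $h\in\{\pm1\}^N$, a $1$-query is an ordinary query. We obtain an ordinary algorithm with error $0.2$ and $O(\mathrm{noisyR}(f)\log N)$ expected queries. A second truncation gives $\mathrm R(f)=O(\mathrm{noisyR}(f)\log N)$.
\end{proof}

\section{Identification for Arbitrary Reward Classes}\label{sec:main}

In this section we convert an arbitrary single-player algorithm $\pi$, which makes $n$ pulls and then recommends an arm. We call $\pi$ \emph{$\varepsilon$-correct on $\mu$} if, in every environment with mean function $\mu$, it recommends an arm of gap at most $\varepsilon$ with probability at least $\frac12$. A team recommends a joint arm by having each player name its own component.

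Fix an $\eta$-net $\Net$ with $\eta=1/(100n)$, and identify it with $[K]$. Given a center $c\in[0,1]$, a scale $\delta\le\frac14$ and a random seed for $\pi$, we define a weak algorithm $\pi_{c,\delta}$ of depth $16n$.
\begin{itemize}
\item When $\pi$ pulls $\ba$, make sixteen $2\delta$-queries to $\bar\ba$. Give $\pi$ the reward $c+4\bar\xi$, where $\bar\xi$ is the average reply.
\item At the end, let $o$ be the rounded recommendation, and let $p$ be the empirical distribution of $\bar\ba_1,\dots,\bar\ba_n$.
\end{itemize}
The cost of $\pi_{c,\delta}$ is $64n\delta^2$. The reward it gives to $\pi$ has mean $c+8\delta h_{\bar\ba}$, which is the quantity controlled by Lemma \ref{lem:coin}.

Algorithm \ref{alg:sim} simulates $\pi_{c,\delta}$ over the best channel found so far. If the simulation is faithful, it produces a good arm. If it is not, then $\pi$ must be visiting arms whose means lie far from $c$, and any such arm provides a stronger channel.

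\begin{algorithm}[ht]
\caption{\texttt{mSim} for asymmetry in both actions and rewards}\label{alg:sim}
\textbf{Input:} $\pi$, $n$, $\Net$ and $\beta\in(0,1)$. Let $\Lambda=\log(112nK)$ and $\ell=\lceil C\log(Mn\Lambda/\beta)\rceil$ for a large absolute constant $C$. Let $\delta_0$ be the largest power of two not exceeding $1/(200\sqrt n)$.

Fix any joint arm $\bb$. Set $\ba^\dagger\gets\bb$ and $\delta\gets\delta_0$. The channel arm $\bb'$ is undefined.

\For{$\ell^3$ attempts}{
Pull $\bb$ for $O(\ell/\delta^2)$ rounds, so that each player estimates $\mu_{\bb}$ within $\delta/8$. Each player rounds its estimate to a shared, uniformly shifted grid of spacing $\delta$ and clips it to $[0,1]$. The result is its center $c$.

With a fresh shared seed, run the strong algorithm for $\pi_{c,\delta}$ for exactly $\lceil\ell^2(25600\Lambda n\delta^2+1)\rceil$ queries, padding with dummy queries. Answer them by \texttt{Coin}, or by shared fair signs if $\bb'$ is undefined. Let $(o,\widehat p)$ be the result, chosen arbitrarily if the run is unfinished.\label{line:run}

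If \texttt{Agree}$(o,\ba^\dagger,\delta_0)\ge\delta_0$, set $\ba^\dagger\gets o$.\label{line:keep}

For each power of two $\tau\in[2\delta,\frac14]$, use shared randomness to draw $\lceil n\tau^2\rceil$ independent arms $\ba$ from $\widehat p/\|\widehat p\|_1$ (uniformly if $\widehat p=0$), and run \texttt{Agree}$(\ba,\bb,\tau)$ for each.\label{line:probe}

If some call in line \ref{line:probe} returned absolute value at least $2\tau$, take the first such call and set $\bb'\gets\ba$ and $\delta\gets\tau$.
}
Recommend $\ba^\dagger$.
\end{algorithm}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\F$ be any class with a $\frac1{100n}$-net of size $K$, and let $\pi$ be any single-player algorithm with $n$ pulls. In Problem C, \emph{\texttt{mSim}} stops within $\Ot(n\log K)$ rounds. For every $\mu\in\F$ and every $\varepsilon\ge0$ such that $\pi$ is $\varepsilon$-correct on $\mu$, it recommends a joint arm of gap at most $\varepsilon+n^{-1/2}$ with probability at least $1-\beta$.

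In particular, $\Ot(Md\,n)$ rounds suffice for any class of $L$-Lipschitz functions on $[0,1]^{Md}$.
\end{theorem}

\begin{proof}
Since $\delta\ge\delta_0$, an attempt lasts $O(\ell^4\Lambda n)$ rounds, which gives the bound on the running time. There are $O(\ell^5\Lambda n)$ estimates and subroutine calls in all, and each fails with probability $O(e^{-\ell})$. For large $C$, the total failure probability is at most $\min\{\beta/2,\ell^{-2}\}$.

\medskip\noindent\textbf{Step 1: what holds in every attempt.}
The players may obtain different centers. They then run different strong algorithms, but each still supplies its own component to every call, and the schedule depends only on $\delta$. So Lemma \ref{lem:agree} applies to the joint arms that they actually form. As long as nothing fails:
\begin{itemize}
\item the players hold the same $\delta$, and $|\mu_{\bb'}-\mu_{\bb}|\ge\delta$ whenever $\bb'$ is defined;
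\item $\mu_{\ba^\dagger}$ never decreases, and after line \ref{line:keep} it is at least $\mu_o-2\delta_0$.
\end{itemize}
Call an attempt \emph{useful} if it increases $\delta$ or has $\Delta_o\le\varepsilon+\eta$. We will show that, given any past without failures, an attempt is useful with probability $\Omega(1/\ell)$.

This claim implies the theorem. By a Chernoff bound, with probability at least $1-\beta$ nothing fails and more than $\ell$ attempts are useful. The scale $\delta$ can increase at most $\log_2(1/\delta_0)\le\ell$ times. So some attempt has $\Delta_o\le\varepsilon+\eta$, and the final gap is at most $\varepsilon+\eta+2\delta_0\le\varepsilon+n^{-1/2}$.

\medskip\noindent\textbf{Step 2: the simulated means.}
Accurate estimates of $\mu_{\bb}$ lie in an interval of length $\delta/4$. With probability at least $\frac34$ they round to a common center $c$, and then $|c-\mu_{\bb}|\le\delta$. Condition on such a $c$. Let $h$ be the vector of means in Lemma \ref{lem:coin}, or $h=0$ if $\bb'$ is undefined. By Theorem \ref{thm:sim}(a) and Markov's inequality, line \ref{line:run} can be coupled with a complete run of the strong algorithm on $h$, so that they differ with probability $O(\ell^{-2})$.

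Put $x_{\ba}=\mu_{\ba}-\mu_{\bb}$, and call $\ba\in\Net$ \emph{far} if $|x_{\ba}|\ge6\delta$. In the weak algorithm, $\pi$ sees the means $\widetilde\mu_{\ba}=c+8\delta h_{\bar\ba}$. If $\bar\ba$ is far, then $|\widetilde\mu_{\ba}-\mu_{\bar\ba}|\le9\delta+|x_{\bar\ba}|\le3|x_{\bar\ba}|$. Otherwise $|\widetilde\mu_{\ba}-\mu_{\bar\ba}|\le7\delta_0$, either by Lemma \ref{lem:coin} or because $h=0$ and $\delta=\delta_0$.

Let $w_{\ba}=nx_{\ba}^2$ for far arms and $w_{\ba}=0$ otherwise. Let $W_t=\frac1n\sum_{s\le t}w_{\bar\ba_s}$, so that $W_n=\ip wp$. With $\theta_0=1/4000$, we have
\begin{equation}\label{eq:faithful}
\sum_{s\le t}(\widetilde\mu_{\ba_s}-\mu_{\ba_s})^2\le2n(7\delta_0+\eta)^2+18W_t\le0.01\qquad\text{whenever }W_t\le\theta_0.
\end{equation}

\medskip\noindent\textbf{Step 3: few far arms.}
Suppose that the weak algorithm has $P(W_n>\theta_0)\le0.1$. Consider the environment $\mathcal E$ in which $\ba$ pays $c+4\bar\xi$, where $\bar\xi$ averages sixteen independent signs of mean $(\mu_{\ba}-c)/4$. It is $1$-subgaussian and has mean function $\mu$. So $\pi$ succeeds in $\mathcal E$ with probability at least $\frac12$.

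Define a hybrid run that answers pull $t$ as the weak algorithm does if $W_t\le\theta_0$, and as $\mathcal E$ does otherwise. It is within total variation $0.1$ of the weak run. By Lemma \ref{lem:info}(c), a pull of $\ba$ of the first kind adds at most $2(\widetilde\mu_{\ba}-\mu_{\ba})^2$ to its divergence from the run in $\mathcal E$. By \eqref{eq:faithful} the total divergence is at most $0.02$, so the total variation is at most $0.1$.

The weak algorithm thus has $\Delta_o\le\varepsilon+\eta$ with probability at least $0.3$. By Theorem \ref{thm:sim}(b), so does the strong algorithm.

\medskip\noindent\textbf{Step 4: many far arms.}
Suppose instead that $P(W_n>\theta_0)>0.1$. Theorem \ref{thm:sim}(c) gives
\[
\E\log(1+\ip w{\widehat p})\ge c_1:=0.1\log(1+\theta_0).
\]
Write $A=\|\widehat p\|_1$ and $v=\ip w{\widehat p}/A\le n$, with $v=0$ if $A=0$. Let $\theta=c_1/(2e)$. Since $1+An\le(1+A\theta)(1+n/\theta)$,
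\[
\log(1+Av)\le A\theta+\mathbf 1\{v>\theta\}\log(1+n/\theta).
\]
Taking expectations and using $\E A\le e$ gives $P(v>\theta)=\Omega(1/\log(2n))=\Omega(1/\ell)$.

Each far arm satisfies $3\tau\le|x_{\ba}|<6\tau$ for exactly one power of two $\tau$. This $\tau$ lies in $[2\delta,\frac14]$, and $n\tau^2\ge w_{\ba}/36$. In line \ref{line:probe}, the expected number of far arms drawn at their own scale is therefore at least $v/36$. The draws are independent, so when $v>\theta$ at least one such draw occurs with probability at least $1-e^{-\theta/36}$. For that draw \texttt{Agree} returns absolute value at least $2\tau$, and $\delta$ increases.

In both cases the attempt is useful with probability $\Omega(1/\ell)-O(\ell^{-2})$. For large $C$ this proves the claim.
\end{proof}

For example, suppose there are finitely many arms, with a unique best arm and smallest positive gap $\Delta_{\min}$. Take $\varepsilon=0$ and $n>\Delta_{\min}^{-2}$. The team then identifies the best joint arm as fast as any adaptive single-player algorithm with budget $n$, up to the factor $\Ot(\log K)$.

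\section{Regret for Convex Reward Classes}\label{sec:regret}

In this section we control cumulative regret. Let $\mathcal R_n(\F)$ be the minimax regret of a single player over $n$ rounds, taken over all environments with means in $\F$. We call $\F$ \emph{shift-invariant} if it contains the constants in $[0,1]$, and contains $\mu+c$ whenever $\mu\in\F$ and $\mu+c$ takes values in $[0,1]$.

The team forms a common estimate of $\mu_{\ba}-\mu_{\bb}$ by a subroutine \texttt{Sample}$(\ba,\bb)$. Let $J=\lceil\log_2(100T)\rceil$. Pull $\ba$ once, and choose a shared level $j\in\{1,\dots,J\}$ with probability $4^{-j}$. With the remaining probability return $Z=0$. At level $j$ return
\[
Z=4^j(G_j-G_{j-1}),
\]
where $G_0=0$ and, for $i\ge1$, $G_i$ is the result of a fresh call to \texttt{Agree}$(\ba,\bb,2^{-i})$.

This estimate has small variance but heavy tails, so we cannot feed it to an arbitrary single-player algorithm. Convexity lets us construct a policy that tolerates it (Lemma \ref{lem:policy}).

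\begin{algorithm}[ht]
\caption{\texttt{mConvex} for asymmetry in both actions and rewards}
\textbf{Input:} $T$, a $\frac1{100T}$-net $\Net$, and $\ell=\lceil C\log(MT)\rceil$ for a large absolute constant $C$. Fix any $\bb\in\Net$.

\For{$s=0,1,\dots,\lfloor\log_2T\rfloor$, stopping when $T$ rounds have passed}{
Restart the policy of Lemma \ref{lem:policy} with a shared seed and run it for $2^s$ steps. Answer a pull of $\ba$ by $(1+\texttt{Sample}(\ba,\bb))/2$.

Replace $\bb$ by one of these $2^s$ pulls, chosen uniformly with shared randomness.
}
\end{algorithm}

\begin{theorem}\label{thm:regret}
Let $\F$ be convex and shift-invariant, with a $\frac1{100T}$-net of size $K$. Suppose that $\Gamma\ge1$ and $\mathcal R_n(\F)\le\Gamma\sqrt n$ for all $n\le T$. For every $\mu\in\F$, the regret of \emph{\texttt{mConvex}} in Problem C is
\[
R_T=\Ot\big(\Gamma\sqrt{T\log K}\big).
\]
\end{theorem}

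The proof is in Appendix \ref{app:regret}. If $\mathcal R_n(\F)=\Ot(n^\alpha)$ with $\alpha\ge\frac12$, we may take $\Gamma=\Ot(T^{\alpha-1/2})$, and the team keeps the exponent $\alpha$. On $[0,1]^{Md}$ with $M$, $d$ and $L$ fixed, this gives regret $\Ot(T^{\frac{Md+1}{Md+2}})$ for Lipschitz rewards \cite{k04,ksu} and $\Ot(\sqrt T)$ for concave Lipschitz rewards \cite{afhkr}. The theorem applies equally to classes whose single-player exponent is not yet known.

\section{A Lower Bound}\label{sec:lower}

In this section we show that the overhead in Theorem \ref{thm:main} must grow polynomially with the dimension. In the hard class, a single player finds an optimal arm by combining weak evidence about many hidden signs. Two players can each do the same, but they arrive at different optimal arms and are rewarded only if they match.

\begin{theorem}\label{thm:lower}
For $M=2$ and every sufficiently large $d$, there is a class of $1$-Lipschitz functions on $[0,1]^{2d}$ and an integer $N=\Theta(d^{3/2}/\sqrt{\log d})$ with the following properties.
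\begin{enumerate}
\item[(a)] A single player finds an optimal arm in $O(d\log d)$ pulls with probability $1-O(d^{-4})$. Hence it can achieve $R_N=O(d\log d)$.
\item[(b)] Every strategy for Problem C has an instance with Bernoulli rewards on which, with probability at least $\frac23$, each of its first $N$ joint arms has gap at least $\frac14$. Hence $R_N\ge N/6$.
\end{enumerate}
\end{theorem}

A recommendation can be counted as one more pull, so (b) also applies to identification. Here $\log K=\Ot(d)$, and the loss is a factor $\widetilde\Omega(\sqrt{\log K})$. The proof is in Appendix \ref{app:lower}.

\section{Conclusions}

For finding a near-optimal joint arm, the worst-case price of hidden actions and private rewards lies between $\sqrt{\log K}$ and $\log K$, up to logarithms of the other parameters. The upper bound holds for every reward structure. For convex, shift-invariant Lipschitz classes, regret exponents of at least $\frac12$ are preserved as well.

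We leave two questions open. One is the exact power of $\log K$. The other is cumulative regret for nonconvex classes. There a single player may learn cheaply from rare, very poor arms, whereas our simulation controls the number of rounds and not the reward lost in them.

\appendix

\section{Important Lemmas}\label{app:lemmas}

\begin{lemma}[Maximal Azuma--Hoeffding inequality]\label{lem:azuma}
Let $(S_t)$ be a martingale with $S_0=0$ whose increments are conditionally $\sigma$-subgaussian, for instance bounded by $\sigma$ in absolute value. For $y>0$,
\[
P\big(\max_{t\le m}S_t\ge y\big)\le\exp\big(-y^2/(2m\sigma^2)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:info}
Let $P$ and $Q$ be probability distributions.
\begin{enumerate}
\item[(a)] $\KL(P\|Q)\ge2\,\TV(P,Q)^2$.
\item[(b)] If $Y$ is a sign of mean $y$, and $\omega$ has distribution $P$ or $Q$ according to $Y$, then $I(Y;\omega)\ge\frac12(1-y^2)\TV(P,Q)^2$.
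\item[(c)] If $P$ and $Q$ are distributions of signs with means $x$ and $y$, then $\KL(P\|Q)\le(x-y)^2/(1-y^2)$.
\item[(d)] If $P$ and $Q$ have means $x$ and $y$ and second moments at most $V$, then $\KL(P\|Q)\ge(x-y)^2/(4V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Pinsker's inequality. Part (b) applies it to each conditional distribution and their mixture. Part (c) is $\KL\le\chi^2$. For (d), Cauchy--Schwarz gives $(x-y)^2\le4V\int(\sqrt{dP}-\sqrt{dQ})^2$, and the integral is at most $\KL(P\|Q)$.
\end{proof}

\section{Regret analysis for \texttt{mConvex}}\label{app:regret}

We assume the hypotheses of Theorem \ref{thm:regret} and put $\eta=1/(100T)$. For a distribution $p$ on arms, write $g(p)=\E_{\ba\sim p}\,g_{\ba}$ and $\|g\|_p^2=\E_{\ba\sim p}\,g_{\ba}^2$. Let $g^*=\sup_{\ba}g_{\ba}$ and $\varepsilon_n=11\Gamma/\sqrt n$.

\begin{lemma}\label{lem:explore}
For each $g\in\F$ and $n\le T$ there is a distribution $p_{g,n}$ on $\Net$ such that $g^*-g(p_{g,n})\le\varepsilon_n$ and
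\[
\|f-g\|_{p_{g,n}}\ge\frac1{2\sqrt n}-2\eta\qquad\text{for all }f\in\F\text{ with }f^*\ge g^*+\varepsilon_n.
\]
\end{lemma}

\begin{proof}
Take a single-player algorithm with regret at most $2\Gamma\sqrt n$ on $\F$. Run it with standard Gaussian noise, and let $p$ be the distribution of a uniformly chosen pull under $g$. Then $g^*-g(p)\le2\Gamma/\sqrt n$.

Suppose that $f\in\F$ and $\|f-g\|_p\le1/(2\sqrt n)$. The runs under $g$ and $f$ have divergence $\frac n2\|f-g\|_p^2\le\frac18$, hence total variation at most $\frac14$. By Markov's inequality, the average $f$-gap along the run is at most $8\Gamma/\sqrt n$ with probability at least $\frac34$ under $f$, and so at least $\frac12$ under $g$. Under $g$, the average of $|f-g|$ along the run is at most $2/\sqrt n$ with probability at least $\frac34$. Some run has both properties, so $f^*\le g^*+10\Gamma/\sqrt n$.

The image of $p$ under the rounding map therefore has the required properties.
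\end{proof}

Let $\mathcal Z$ be the finite set of values that $(1+\texttt{Sample})/2$ can take when its calls succeed. A \emph{model} consists of a function $f\in\F$ and, for each $\ba\in\Net$, an observation distribution on $\mathcal Z$ with mean within $\eta$ of $f_{\ba}$ and second moment at most $5\ell$.

\begin{lemma}\label{lem:policy}
There is a randomized single-player policy on $\Net$ such that, in every model,
\[
\E\sum_{t=1}^T(f^*-f_{\ba_t})\le R',\qquad\text{where }R'=O\big(\ell^{3/2}\Gamma\sqrt{T\log K}\big).
\]
\end{lemma}

\begin{proof}
There are finitely many deterministic policies. By the minimax theorem it suffices to prove the bound on average over any finitely supported prior on models.

Let $\ba^\star$ be the first maximizer of $f$ on $\Net$. Fix a round $t$ and condition on the history. Let $g=\E f$ and $g^{\ba}=\E[f\mid\ba^\star=\ba]$. By convexity these functions lie in $\F$. For each power of four $n\le T$, let
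\[
q_n=P\big(g^{\ba^\star}_{\ba^\star}\ge g^*+\varepsilon_n\big).
\]
Choose the $n$ that maximizes $\varepsilon_nq_n$, and call the maximum $\rho_t$. With probability $q_n$ pull an arm drawn from $p_{g,n}$. Otherwise pull a maximizer of $g$ on $\Net$.

The expected $g$-gap of this pull is at most $\rho_t+\eta$. There are at most $\ell$ scales, successive $\varepsilon_n$ differ by a factor of two, and $\varepsilon_1>1$. Hence
\[
\E f^*-g^*\le\eta+\E\,g^{\ba^\star}_{\ba^\star}-g^*\le\eta+22\Gamma/\sqrt T+2\ell\rho_t.
\]
The expected regret of the round is thus at most $23\Gamma/\sqrt T+3\ell\rho_t$.

Now take a value $\ba$ of $\ba^\star$ counted in $q_n$. Lemma \ref{lem:explore} applies to $g^{\ba}$. So conditioning on $\ba^\star=\ba$ changes the vector of observation means by at least $\frac1{2\sqrt n}-4\eta\ge\frac1{4\sqrt n}$ in the norm of $p_{g,n}$. By Lemma \ref{lem:info}(d), the information that the round gives about $\ba^\star$ is at least
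\[
q_n^2\cdot\frac1{16n}\cdot\frac1{20\ell}=\Omega\Big(\frac{\rho_t^2}{\ell\Gamma^2}\Big).
\]
The total information is at most $\log K$. Therefore $\E\sum_t\rho_t^2=O(\ell\Gamma^2\log K)$, and Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Consider an ideal process that completes all stages, and in which each call to \texttt{Agree} follows its distribution conditioned on success. There are at most $4T$ calls, so the real and ideal processes can be coupled to differ with probability $O(Te^{-\ell})$. The ideal process lasts at least $T$ rounds. For large $C$, the real regret is therefore at most the total ideal regret plus $1$.

In the ideal process, the distribution of $Z$ depends only on $(\ba,\bb)$. By telescoping, $\E Z=\E G_J$, which is within $\eta$ of $\mu_{\ba}-\mu_{\bb}$. Since $|G_j-G_{j-1}|\le3\cdot2^{-j}$, we have $\E Z^2\le9J$. By Lemma \ref{lem:agree}, the expected regret of one call to \texttt{Sample} is at most
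\[
\Delta_{\ba}+\sum_{j=1}^J4^{-j}\,O(\ell^24^j)(\Delta_{\ba}+\Delta_{\bb})=O(\ell^3)(\Delta_{\ba}+\Delta_{\bb}).
\]

Convexity and shift-invariance give $f:=\frac12(1+\mu-\mu_{\bb})\in\F$. In each stage the policy therefore faces a model with this $f$, and the $\mu$-gaps of its pulls have expected sum at most $2R'$. It follows that the baseline of stage $s\ge1$ satisfies $2^s\,\E\Delta_{\bb}\le4R'$. Each stage costs $O(\ell^3R')$, and there are at most $\ell$ stages.
\end{proof}

\section{Analysis of the lower bound}\label{app:lower}

\paragraph{The class}
Let $k=d-1$, $\sigma=\sqrt{32\log k/k}\le\frac14$ and $N=\lfloor k/(100\sigma)\rfloor$. We single out two kinds of vertices of $[0,1]^{k+1}$. The \emph{probe} $j\in[k]$ is the vertex $(e_j,0)$. The \emph{address} $s\in\{\pm1\}^k$ is the vertex $(\frac{1+s}2,1)$.

An instance is indexed by $\theta\in\{\pm1\}^k$. An address $s$ is \emph{good} if $\ip s\theta\ge\sigma k$. Give probe $j$ the height $\sigma\theta_j$, each good address the height $\frac12$, and all other vertices the height $0$. Define
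\[
\mu_{\ba}=\frac12+\sum_{z\in\{0,1\}^d}\mathrm{height}(z)\,\big(1-2\|\ba-(z,z)\|_\infty\big)_+.
\]
At most one term is nonzero at any point, so $\mu$ is $1$-Lipschitz, with values in $[0,1]$. The address $\theta$ is good, so $\mu^*=1$.

Round each player's action to the nearest vertex, breaking ties in a fixed way. Call a round a \emph{win} if both actions round to the same good address. Every other round has gap at least $\frac14$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $m=\lceil32\log(4/\sigma)\rceil$. For each $j$, pull $m$ times the arm whose two components both equal probe $j$. Set $s_j=1$ with probability equal to the empirical mean clipped to $[0,1]$, and $s_j=-1$ otherwise.

Clipping changes the expectation by at most $\int_{1/4}^\infty2e^{-mt^2/2}\,dt\le\sigma/4$. Hence $\E s_j\theta_j\ge\frac32\sigma$. By Hoeffding's inequality, $s$ fails to be good with probability at most $e^{-\sigma^2k/8}=k^{-4}$. Committing to $s$ in both components gives regret at most $km+Nk^{-4}$.
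\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Draw $\theta$ uniformly, and fix all of the players' randomness. It suffices to show that a win occurs in the first $N$ rounds with probability at most $\frac13$. Setting the heights of all addresses to $0$ does not change the distribution of the time of the first win, so we do this. Each round then has mean $\frac12+\sigma'\theta_j$, where $j$ and $\sigma'\in[0,\sigma]$ are determined by the past.

\medskip\noindent\textbf{Step 1: the players can match only on a short list.}
Let $X^i_t$ be player $i$'s rounded action, which is a function of its own rewards. Let $Q$ be the distribution under which all rewards are independent fair bits. Put $B=100Ne^{8\sigma^2N}$ and
\[
\mathcal S=\{z:Q(X_t^1=z)\ge1/B\text{ for some }t\le N\}.
\]
Then $|\mathcal S|\le NB$, and $\mathcal S$ does not depend on $\theta$.

Let $E$ be the event that $X_t^1=X_t^2\notin\mathcal S$ for some $t\le N$. The players are independent under $Q$, so $Q(E)\le N/B$. Let $P_\theta$ be the true distribution of the rewards. Conditioning one round at a time gives $\E_Q(dP_\theta/dQ)^2\le(1+4\sigma^2)^{2N}$. By Cauchy--Schwarz,
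\[
P_\theta(E)\le\sqrt{e^{8\sigma^2N}N/B}=0.1.
\]

\medskip\noindent\textbf{Step 2: no address on the list looks good.}
Let $m_t(s)$ be the posterior mean of $\ip s\theta$ given both players' rewards through round $t$. Each round's likelihood involves at most one $\theta_j$, so the posterior is a product distribution. A round changes the log-odds of that $\theta_j$ by at most $2\log\frac{1+2\sigma}{1-2\sigma}\le10\sigma$, and hence its mean by at most $5\sigma$.

Thus $m_t(s)$ is a martingale starting at $0$ with increments at most $5\sigma$. By Lemma \ref{lem:azuma}, the probability that $m_t(s)>\sigma k/2$ for some address $s\in\mathcal S$ and some $t\le N$ is at most
\[
NB\exp\Big(-\frac{k^2}{200N}\Big)\le100N^2e^{0.08\sigma k-0.5\sigma k}=o(1).
\]

\medskip\noindent\textbf{Step 3: lucky guesses are rare.}
Suppose that in round $t$ both actions round to an address $s$ with $m_{t-1}(s)\le\sigma k/2$. This address is determined by the past. Hoeffding's inequality for the product posterior shows that it is good with conditional probability at most $e^{-\sigma^2k/8}=k^{-4}$.

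Altogether, a win has probability at most $0.1+o(1)+Nk^{-4}$, which is below $\frac13$ for large $k$.
\end{proof}

\end{document}
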